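# A universal policy wrapper with optimal long-run performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy wrapper supervises unverified base policies with the help of a trusted fallback policy. We construct one model-free wrapper that secures the goal and loses nothing in long-run performance. It runs on a single trajectory in a general state space and accepts any finite list of stationary base policies, including destabilizing ones. Almost surely, it spends a guaranteed fraction of time in the goal set and earns at least the average reward of the fallback and of every steady state of a base policy that exceeds the occupancy requirement. Its overhead grows more slowly than any prescribed unbounded function. It needs no Lyapunov function, mixing time or bound on recovery cost, and recovery costs may grow arbitrarily fast. We also prove that the result fails for infinitely many base policies, without the occupancy requirement, without our coverage condition on the goal set, or if the wrapper is not told which policy is the fallback.

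## I. INTRODUCTION

Policies obtained by reinforcement learning (RL) often outperform classical controllers but rarely come with a stability proof. Bolychev et al. [1] proposed the *CALF-Wrapper*, which switches between such a *base policy* and a trusted *fallback policy* without using a model. They proved that it inherits the fallback's goal-reaching property. An extended version [2] develops the settling-time analysis further.

The proof in [1] works by showing that the base policy acts only finitely often. In the long run, the wrapper therefore performs like the fallback, however good the base policy is. This leaves open the question that motivates wrapping: *can one wrapper, with no quantitative knowledge of the system, protect against every bad base policy and keep the performance of every good one?*

The difficulty is that a good policy may make long excursions from the goal, so it must be given ever more freedom. The same freedom lets a bad policy reach states from which recovery costs more than the entire past. If this happens infinitely often, both goal occupancy and performance are lost.

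We answer the question affirmatively. *The key insight* is that one inequality, testable by experiments of bounded length, tells the wrapper when it has granted enough freedom. Call a run with a fixed budget a *lap*. If a successful lap followed by a failed one has probability at most $1/4$, then every relevant steady state can be entered through a sequence of such laps, and these laps screen out the dangerous trajectories. We call the resulting method the *Two-Lap Wrapper*.

### A. Key Contributions

- A wrapper that almost surely guarantees goal occupancy and optimal long-run reward, with arbitrarily slowly growing overhead (Theorem 1).
- A comparison with individual trajectories of the base policies (Corollary 1). If a base policy settles into an excellent steady state with probability $0.01$ and diverges otherwise, the wrapper attains that performance with probability one.
- Four impossibility results that mark the limits of the theorem (Theorem 2).

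The results are asymptotic. The schedules are chosen to keep the proofs short and are not practical.

### B. Related Work on Supervising Unverified Policies

*Runtime assurance* goes back to the Simplex architecture [3], whose switching rule relies on a certified recovery region. The wrappers of [1], [2] remove this requirement but do not guarantee long-run performance.

*Online switching control* gives regret and stability bounds for finite controller pools. The algorithms of [4], [5] take stability bounds as input and compete with incrementally stable controllers, while [6] assumes known dynamics. These works provide finite-time bounds, which we do not. In exchange, we need no such input and no incremental stability.

*Learning without resets* is the closest line of work. Guarantees for choosing among experts or policies [7], [8] rely on the best one recovering at a rate that is uniform in the history or the state. Ryabko and Hutter [9] attain the optimal average reward in a known countable class of environments in which $k$ wrong steps can be repaired at a loss of $o(k)$. Liu, Xie and Modiano [10] use a stabilizing policy in queueing networks under drift conditions. Our class is uncountable and has no growth restriction on recovery. To our knowledge, no earlier result covers it.

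*Borrowed ideas.* Raising a parameter until it is no longer falsified is classical in universal adaptive control [11]. Interrupting long runs appears in [12], restarting a finite chain until it enters a good recurrent class in [13], and arbitrarily sparse exploration in [14]. Our ladder counterexample is similar in spirit to the examples of [9].

## II. PROBLEM STATEMENT

### A. Markov Decision Process

The state space $\mathbb S$ and the action space $\mathbb A$ are standard Borel. The transition kernel $p(\cdot\mid s,a)$ is unknown. Rewards are bounded above and normalized to be nonpositive, so we work with the measurable cost $c=-r\ge0$, which may be unbounded. States and costs are observed. The *weight* of step $t$ is
$$w_t:=1+c(S_t,A_t).$$

### B. Policies and Return Weights

We are given a measurable goal set $\mathbb G$, a fallback policy $\pi_0$, and base policies $\pi_1,\dots,\pi_N$. All policies are stationary, measurable and possibly randomized. We write $\mathbb P^i_s$ and $\mathbb E^i_s$ for the process run by $\pi_i$ from $s$, and omit $i$ when it is clear.

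Let $\tau_m$ be the $m$-th time $t\ge1$ with $S_t\in\mathbb G$. The weight of $m$ returns is
$$Z_m:=\sum_{t<\tau_m}w_t\in[\tau_m,\infty].$$
The *recovery cost* is $W(s):=\mathbb E^0_s Z_1$.

### C. Goal Occupancy and the Benchmark

Persistent noise may eject any controller from $\mathbb G$ infinitely often. We therefore measure goal reaching by the fraction of time spent in $\mathbb G$.

**Definition 1 (Regime).** A *regime* of $\pi_i$ is an ergodic invariant probability measure $\mu$ of its closed loop with *occupancy* $g(\mu):=\mu(\mathbb G)>0$. For $h\ge0$, write $\mu(h):=\iint h(s,a)\,\pi_i(da\mid s)\,\mu(ds)$, and set
$$J(\mu):=\mu(c),\qquad z(\mu):=\frac{1+J(\mu)}{g(\mu)}.$$
Both quantities may be infinite. A regime is always understood together with its policy.

By Kac's formula,
$$\mathbb E_{\mu(\cdot\mid\mathbb G)}Z_m=m\,z(\mu).\tag{1}$$
We will assume that the fallback has a regime $\mu_0$, with values $g_0,J_0,z_0$. A base policy may have many regimes or none.

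**Definition 2 (Benchmark).** Fix a required occupancy $\alpha\in(0,1)$. The *admissible* regimes are $\mu_0$ and all regimes of base policies with $g(\mu)>\alpha$. The benchmark $J^*$ is the infimum of $J(\mu)$ over admissible regimes.

## III. PROPOSED APPROACH

The wrapper receives the policies, the set $\mathbb G$, the number $\alpha$, and an *overhead allowance* $b$, which is any nondecreasing function with $b(T)\to\infty$.

Fix an enumeration $B_1,B_2,\dots$ of a countable algebra generating the Borel subsets of $\mathbb G$. Put $\Lambda_k:=2^{5^k}$ and $L_0:=1$, and choose powers of two $L_k$ such that
$$L_k\ge k\max\{L_{k-1},\Lambda_{k+1}\},\qquad b(L_k)\ge2\Lambda_{k+1}.\tag{2}$$

### A. Action Selection Mechanism

*1) Building blocks.* The wrapper works in rounds $k=1,2,\dots$ and maintains a budget $\theta$, a level $n$ and a trial counter $u$.

- A *reset* applies $\pi_0$ until the state is in $\mathbb G$, and then for $j\ge1$ further returns, where $j$ is drawn with probability $2^{-j}$. Resets are ordinary steps of the system, and their cost is counted.
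- A *lap of size $m$* starts in $\mathbb G$ and applies one policy until the $m$-th return, or until the accumulated weight exceeds $\theta m$. It *succeeds* if $Z_m\le\theta m$. It lasts at most $\theta m+1$ steps.
- A *trial* of $\pi_i$ increases $u$ by one and performs a reset. It then runs $k$ *screening laps* of size $n$ and two *probing laps* of size $2^u$, all consecutively under $\pi_i$, and stops at the first failure. A failed probing lap raises an *alarm*. If all laps succeed, the trial *reports* the empirical occupancy $\hat g$ and average cost $\hat J$ of its last lap.

**Algorithm 1 (Two-Lap Wrapper).** Draw $\theta$ uniformly from $[1,2]$, and set $n=1$, $u=0$. In round $k=1,2,\dots$:

1. *Calibrate.* Reset, run $\pi_0$ for $2^k$ returns, and let $Z$ be their weight. Add to $\theta$ the least nonnegative integer that makes $\theta\ge3\cdot2^{-k}Z/\alpha$.
2. *Audit.* For each $i=0,\dots,N$, repeat the following for $l=1,\dots,k$. Reset, record the state $X_l$, and run two consecutive laps of $\pi_i$ of size $n$, stopping at a failure. Let $Y_l=1$ if the first succeeds and the second fails, and $Y_l=0$ otherwise. Raise an alarm if, for some $j\le k$,
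$$\sum_{l\le k}\mathbf 1\{X_l\in B_j\}\,(Y_l-\tfrac14)>k^{2/3}.\tag{3}$$
3. *Select.* For $v=\frac1k,\frac2k,\dots,k$ in increasing order, run $3^k$ trials of each of $\pi_0,\dots,\pi_N$. Stop at the first trial that reports $\hat J\le v$ and either uses $\pi_0$ or reports $\hat g\ge\alpha$. This trial *wins*.
4. *Exploit.* If there is a winner, continue its policy without a reset for one lap of size $L_k$.
5. If there was an alarm in this round, increase $n$ by one.

*2) Intuition.* Once $\theta$ and $n$ stop changing, failed screening laps have bounded expected recovery cost. Failed probing laps can be arbitrarily expensive, so they must occur only finitely often. At a large level, a dangerous trajectory passes the screening with probability at most $8^{-k}$. The audit ensures that every relevant regime passes it with probability at least a constant times $2^{-k}$. Among $3^k$ trials, the wrapper thus meets every relevant regime and no dangerous trajectory.

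### B. Theoretical Analysis

**Theorem 1.** *Assume that:*

- **(A1)** *(Recovery) $W(s)<\infty$ for all $s$, and $\sup_{s\in\mathbb G}\mathbb E^i_s[w_t+W(S_t)]<\infty$ for each $i$ and each $t\ge0$.*
- **(A2)** *(Coverage) The fallback has a regime $\mu_0$ such that, with $\nu:=\mu_0(\cdot\mid\mathbb G)$ and some $M<\infty$,*
$$p(B\mid s,a)\le M\nu(B)\quad\text{for all }s,a\text{ and all measurable }B\subset\mathbb G.$$

*Then, from every initial state, Algorithm 1 almost surely satisfies the following claims.*

- **(C1)** *(Goal occupancy)* $\ \liminf_{T}\frac1T\sum_{t<T}\mathbf 1\{S_t\in\mathbb G\}\ge\min\{\alpha,g_0\}$.
- **(C2)** *(Performance)* $\ \limsup_{T}\frac1T\sum_{t<T}c(S_t,A_t)\le J^*$.
- **(C3)** *(Overhead) For all large $T$, apart from steps of total weight at most $b(T)$, the first $T$ steps belong to successful exploitation laps in regimes with $J\le J^*$ and $g\ge\min\{\alpha,g_0\}$.*

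The wrapper knows none of $W,M,\nu,g_0,J_0$. The suprema in (A1) may grow with $t$ at any rate.

*Proof.* Propositions 1–4 describe the policies run on their own. Proposition 5 justifies the audit. Propositions 6 and 7 analyze the algorithm. Put $K:=\sup_{\mathbb G}W$, which is finite by (A1) with $t=0$. By (1), $z_0\le K$.

**Proposition 1.** *Let $R(s,\cdot)$ be the law of the final state of a reset started at $s$.*

*(a) $\sup_sR(s,B)\to0$ as $\nu(B)\to0$. In particular, $R(s,\cdot)\ll\nu$.*

*(b) If $\nu(B)>0$, then $\inf_sR(s,B)>0$.*

*Proof.* For $s\in\mathbb G$, let $Q(s,B):=\mathbb P^0_s[S_{\tau_1}\in B]$. Markov's inequality and (A2) give
$$Q(s,B)\le K/t+tM\nu(B)\quad\text{for every }t\ge1.$$
Each $R(s,\cdot)$ is a mixture of these laws, which proves (a).

For (b), it suffices to treat $s\in\mathbb G$. There $\rho(s):=R(s,B)=\sum_{j\ge1}2^{-j}Q^j(s,B)$, which is positive $\nu$-a.e. by ergodicity. By the displayed bound, there is $\delta>0$ with $Q(s,\{\rho<\delta\})\le1/2$ for all $s\in\mathbb G$. Then $\rho\ge Q\rho/2\ge\delta/4$. $\square$

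Fix a policy with closed-loop kernel $P$. By invariance and (A2), each of its regimes satisfies $\mu|_{\mathbb G}\le M\nu$. Let $\mathbb G_\mu\subset\mathbb G$ be the set where the density of $\mu|_{\mathbb G}$ with respect to $\nu$ is positive. A trajectory *settles in* $\mu$ if it visits $\mathbb G_\mu$ at some time $t\ge1$.

**Proposition 2.** *(a) At most $M/\varepsilon$ regimes of the policy have $g\ge\varepsilon$. The only regime of $\pi_0$ is $\mu_0$.*

*(b) On the event of settling in $\mu$, the time average of any measurable $h\ge0$ converges almost surely to $\mu(h)$. Hence a trajectory almost surely settles in at most one regime. From $\nu$-a.e. point of $\mathbb G_\mu$, it almost surely settles in $\mu$.*

*(c) Let $\mathbb G_\infty:=\mathbb G\setminus\bigcup_\mu\mathbb G_\mu$. For every initial law, $\frac1T\sum_{t<T}\mathbb P[S_t\in\mathbb G_\infty]\to0$.*

*Proof.* (a) Distinct ergodic measures are mutually singular, so the sets $\mathbb G_\mu$ are disjoint up to $\nu$-null sets. Moreover, $\nu(\mathbb G_\mu)\ge g(\mu)/M$ and $\nu(\mathbb G_{\mu_0})=1$.

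(b) On $\mathbb G_\mu$ we have $\nu\ll\mu$. By (A2), for $t\ge1$ the law of $S_t$ restricted to $\mathbb G_\mu$ is therefore absolutely continuous with respect to $\mu$. Apply Birkhoff's ergodic theorem and the Markov property.

(c) Suppose the averages exceed $\varepsilon>0$ along a subsequence. Take the limit of the averaged laws along a free ultrafilter on this subsequence. The result is a positive linear functional $\lambda$ on bounded measurable functions, with $\lambda(1)=1$ and $\lambda(Ph)=\lambda(h)$. Its restriction $\lambda_0$ to $\mathbb G$ is at most $M\nu$, so it is a countably additive measure. Also $\lambda_0(\mathbb G_\infty)\ge\varepsilon$.

Define measures $\lambda_{j+1}:=(\lambda_jP)|_{\mathbb S\setminus\mathbb G}$ and $\bar\lambda:=\sum_j\lambda_j$. By induction, every partial sum is at most $\lambda$. Hence $\bar\lambda\le\lambda$ and $\bar\lambda P\le\lambda$. It follows that $\bar\lambda P\le\bar\lambda$ on $\mathbb G$, while the two measures agree outside $\mathbb G$ by construction. Their total masses are equal and finite, so $\bar\lambda$ is invariant.

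One of its ergodic components charges $\mathbb G_\infty$. That component is a regime $\mu$, which contradicts $\mu(\mathbb G\setminus\mathbb G_\mu)=0$. $\square$

Only first moments are available, so there is no rate in the law of large numbers. The following estimate of Baum–Katz type [15] replaces it.

**Proposition 3.** *Each regime $\mu$ with $J(\mu)<\infty$ has a* core *$C_\mu\subset\mathbb G_\mu$, with $\mu(C_\mu)>0$, such that trajectories started in $C_\mu$ almost surely settle in $\mu$, and the deviation*
$$\Delta_\mu(T):=\max_{h\in\{\mathbf 1_{\mathbb G},\,c,\,\mathbf 1_{C_\mu}\}}\ \max_{t\le T}\Bigl|\sum_{l<t}\bigl(h(S_l,A_l)-\mu(h)\bigr)\Bigr|$$
*satisfies*
$$\sum_{j\ge1}\ \sup_{s\in C_\mu}\mathbb P_s\bigl[\Delta_\mu(2^j)>\varepsilon2^j\bigr]<\infty\quad\text{for all }\varepsilon>0.\tag{4}$$
*For $\mu=\mu_0$, the supremum may be taken over $\mathbb G$.*

*Proof.* The states from which $\mathbb G_\mu$ is almost surely visited infinitely often form an absorbing set of full $\mu$-measure. By Proposition 2(b), the chain on this set is positive Harris recurrent. Passing to a smaller such set, we may assume that the $\mu$-integrable function $\bar w(s):=\mathbb E_sw_0$ is finite. We use two facts about such chains.

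- Up to a null set, the space is a countable union of $\bar w$-regular sets [16, Section 14.2]. These are sets on which the expected weight accumulated before the first return to $B$ is bounded, for each $B$ with $\mu(B)>0$.
- Every set of positive measure contains a small set of positive measure [16, Theorem 5.2.2]. On such a set, $P^m(s,\cdot)\ge\delta\varphi$ for some $m\ge1$, $\delta>0$ and probability measure $\varphi$.

Choose a small set $C=C_\mu$ of positive measure inside a regular subset of $\mathbb G_\mu$. From any point of $C$, a return to $C$ has expected weight at most some $K'<\infty$.

We now use the standard splitting construction. From $s\in C$, run $m$ steps and stop with probability $\delta\,\frac{d\varphi}{dP^m(s,\cdot)}(S_m)$. Otherwise, wait for the $m$-th return to $C$ since the start of this attempt, and repeat. This defines a randomized stopping time $\sigma$ with $S_\sigma\sim\varphi$ for every start in $C$. The expected weight before $\sigma$ is at most $mK'/\delta$. Since $|h-\mu(h)|\le(1+\mu(h))w_t$ at each step, Markov's inequality gives
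$$\sup_{s\in C}\mathbb P_s[\Delta_\mu(2^j)>2\varepsilon2^j]\le O(2^{-j})+p_j,\qquad p_j:=\mathbb P_\varphi[\Delta_\mu(2^j)>\varepsilon2^j].$$

To prove $\sum_jp_j<\infty$, divide one trajectory started in $C$ into stages. In stage $j$, wait for a new copy of $\sigma$, observe a window of $2^j$ steps, and wait until the state is in $C$. Given the earlier stages, the window starts with law $\varphi$. Thus the events that window $j$ has deviation above $\varepsilon2^j$ are independent, with probabilities $p_j$.

Let $t_j$ be the end of stage $j$. Almost surely, the first wait is $o(2^j)$, because its mean is bounded. The last wait is $o(t_j)$, because visits to $C$ have a positive limiting frequency. Hence $t_j\le(1+o(1))(t_{j-1}+2^j)$, which gives $t_j=O(2^j)$. By Proposition 2(b), the deviation of window $j$ is at most $2\Delta_\mu(t_j)=o(2^j)$. Only finitely many of the independent events occur, so $\sum_jp_j<\infty$ by the second Borel–Cantelli lemma.

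For $\mu_0$, a reset from $\mathbb G$ has expected weight at most $2K$. By Proposition 1(b), repeated resets reach $C$ with expected weight bounded over $\mathbb G$. Include them in $\sigma$. $\square$

For the next two propositions, fix $\theta\ge1$ different from every $z(\mu)$. Call $\mu$ *light* if $z(\mu)<\theta$. Since $g\ge1/z$, only finitely many regimes have $z$ below any given bound. Let $C^i$ be the union of the cores of the light regimes of $\pi_i$.

We will repeatedly use the following deterministic fact.

$(\ast)$ *Let $\mu$ be light, and let a path satisfy $\Delta_\mu(T)\le\varepsilon m$, with $\varepsilon$ small and $m$ large. Then any lap of size $m$ on this path that starts by time $T-2\theta m$ succeeds. Its empirical occupancy and average cost are within $O(\varepsilon+1/m)$ of $g(\mu)$ and $J(\mu)$.*

Indeed, the $m$ returns take $m/g(\mu)+O(\varepsilon m+1)$ steps and have weight $mz(\mu)+O(\varepsilon m+1)<\theta m$.

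**Proposition 4.** *Let $F(m,x)$ be the event that $Z_m\le xm$ and none of $S_{\tau_1},\dots,S_{\tau_m}$ lies in $C^i$. Then $\sup_{s\in\mathbb G}\mathbb P^i_s[F(m,\theta)]$ decays exponentially in $m$.*

*Proof.* Choose $\theta<\theta'<\theta''$ such that no $z(\mu)$ lies in $[\theta,\theta'']$.

*Step 1: decay on average.* Put $\psi_m(s):=\mathbb P_s[F(m,\theta'')]$. A trajectory that settles in a light regime returns to its core. A trajectory that settles in another regime has $Z_m/m\to z(\mu)>\theta''$. In both cases, $F(m,\theta'')$ fails for all large $m$. If the trajectory does not settle, $F(m,\theta'')$ requires $m$ visits to $\mathbb G_\infty$ within $\theta''m$ steps. The probability of this tends to zero by Proposition 2(c) and Markov's inequality. Hence $\int\psi_m\,d\nu\to0$.

*Step 2: uniform decay.* Fix $\varepsilon>0$. Let $m':=\lceil m\theta'/\theta''\rceil$ and $U:=\{s\in\mathbb G:\psi_{m'}(s)>\varepsilon\}$, so that $\nu(U)\to0$. On $F(m,\theta')$ there are two cases.

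- The first $m-m'$ returns all land in $U$. They occur within $\theta'm$ steps, so by (A2) and Markov's inequality this has probability at most $\theta'mM\nu(U)/(m-m')\to0$.
- One of these returns lands outside $U$. The $m'$ returns following the first such return realize $F(m',\theta'')$, which has conditional probability at most $\varepsilon$.

Thus $\eta_m:=\sup_{s\in\mathbb G}\mathbb P_s[F(m,\theta')]\to0$.

*Step 3: exponential decay.* Fix $0<\beta<1-\theta/\theta'$ and $m_0$ with $\eta_{m_0}^\beta\le1/4$. Form $l=\lfloor m/m_0\rfloor$ consecutive groups of $m_0$ returns. On $F(m,\theta)$, at most $(l+1)\theta/\theta'$ groups weigh more than $\theta'm_0$. For large $l$, at least $\beta l$ groups therefore realize $F(m_0,\theta')$. The strong Markov property and a union bound over sets of groups give probability at most $2^l\eta_{m_0}^{\beta l}\le2^{-l}$. $\square$

For $s\in\mathbb G$, let $y(s)$ be the $\mathbb P^i_s$-probability that a first lap of size $n$ succeeds and a second one fails. Call the level $n$ *sound* for $\pi_i$ if $y\le1/4$ holds $\nu$-a.e.

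**Proposition 5.** *(a) Every sufficiently large level is sound.*

*(b) Let $n$ be sound for $\pi_i$, and let $\mu$ be a regime of $\pi_i$ with $z(\mu)<\theta/2$. There is $\gamma>0$ with the following property. For every $k$ and every starting state, with probability at least $\gamma2^{-k}$, a reset ends in $\mathbb G_\mu$ and the next $k$ laps of $\pi_i$ of size $n$ all succeed.*

*Proof.* (a) Outside $F(n,\theta)$, a successful first lap visits the core of a light regime $\mu$. Apply (4) at the first visit to $C^i$. Measured from that visit, $\Delta_\mu(4\theta n)\le\varepsilon n$ with probability tending to one, uniformly in the state. In that case the second lap succeeds by $(\ast)$. Together with Proposition 4, this gives $\sup_{\mathbb G}y\to0$ as $n\to\infty$.

(b) Define a subprobability kernel on $\mathbb G$ by
$$\Gamma(s,B):=\mathbb P_s[Z_n\le\theta n,\ S_{\tau_n}\in B].$$
Then $\Gamma^k1$ is the probability of $k$ consecutive successes. With $q:=\Gamma1$, we have $\Gamma q=q-y$. For $f:=q-\frac12$, soundness gives
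$$\Gamma f=\frac q2-y\ \ge\ \frac q2-\frac14=\frac f2\qquad\nu\text{-a.e.}$$
Consequently $\Gamma f^+\ge(\Gamma f)^+\ge f^+/2$ almost everywhere. By (A2), $\Gamma(s,\cdot)\ll\nu$, so this inequality can be iterated:
$$\Gamma^k1\ge\Gamma^kf^+\ge2^{-k}f^+\qquad\nu\text{-a.e.}\tag{5}$$

By (1) and Markov's inequality, $\int q\,d\mu(\cdot\mid\mathbb G)\ge1-z(\mu)/\theta>1/2$. Hence $\{f>\varepsilon\}\cap\mathbb G_\mu$ has positive $\nu$-measure for some $\varepsilon>0$. By Proposition 1, a reset ends in this set with probability bounded away from zero, and it avoids the null set in (5). $\square$

We now turn to the algorithm, using two conventions.

First, we regard the laps of each trial as the beginning of an infinite trajectory of its policy, drawn at the end of its reset. A winner's exploitation lap continues along that trajectory.

Second, we condition on the initial value of $\theta$, so that $(\theta,n)$ has countably many possible values. Each Borel–Cantelli argument is applied to the rounds in which the parameters it involves have given values. Its conclusion then holds for all values simultaneously, including the random final ones.

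**Proposition 6.** *The following hold almost surely.*

*(a) The budget $\theta$ is eventually constant. Its final value is at least $3z_0/\alpha$ and differs from every $z(\mu)$.*

*(b) With finitely many exceptions, a trial that visits $C^i$ during screening raises no alarm, and a trial that reports has settled in a light regime $\mu$. The reports satisfy $\hat g=g(\mu)+o(1)$ and $\hat J=J(\mu)+o(1)$ as $u\to\infty$. After a report, the trajectory reaches $C_\mu$ with weight $o(2^u)$.*

*(c) There are finitely many alarms, and the final level is sound for every policy.*

*Proof.* (a) Apply Proposition 3 for $\mu_0$ at a fixed large multiple of the horizon $2^k$. By Borel–Cantelli, the calibration values $2^{-k}Z$ converge to $z_0$. This gives eventual constancy and the lower bound. The fractional part of $\theta$ is uniform, and there are only countably many values $z(\mu)$.

(b) Fix an integer $\kappa$ with $2^\kappa\ge8\theta$. Since $n\le k\le u$, the laps of trial $u\ge4$ last at most $4\theta2^u$ steps in total.

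Apply (4) at the first visit of the trial's trajectory to $C^i$, if there is one. Different trials use different scales $2^{u+\kappa}$. By Borel–Cantelli, the deviation measured from that visit satisfies
$$\Delta_\mu(2^{u+\kappa})=o(2^u).\tag{6}$$
By $(\ast)$, every probing lap that begins at or after this visit succeeds and is accurate. This proves the first assertion.

By Proposition 4 and Borel–Cantelli, only finitely many first probing laps succeed without visiting $C^i$. In every other reporting trial, the visit occurs by the start of the second probing lap, so the report is accurate. The last assertion follows from (6), using the functions $\mathbf 1_{C_\mu}$ and $c$.

(c) Suppose $n\to\infty$. By Propositions 4 and 5(a), in all late rounds the level is sound for every policy and $\sup_{\mathbb G}\mathbb P^i_s[F(n,\theta)]\le1/8$.

In such a round, the summands in (3) have nonpositive conditional mean, by Proposition 1(a). Azuma's inequality bounds the probability of an audit alarm by $(N+1)k\exp(-k^{1/3}/2)$. The probability that some trial passes its screening without visiting $C^i$ is at most $(N+1)k^23^k8^{-k}$. Both bounds are summable. Together with (b), they leave only finitely many alarms, a contradiction. So $n$ is eventually constant and the alarms cease.

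Suppose the final level is not sound for some $\pi_i$. Then $U:=\{y>\frac14+\varepsilon\}$ has positive $\nu$-measure for some $\varepsilon>0$. By Proposition 1, $\rho:=\inf_sR(s,U)>0$, and some $B_j$ satisfies $\sup_sR(s,B_j\triangle U)\le\varepsilon\rho/2$. For this $j$, every summand in (3) has conditional mean at least $\varepsilon\rho/2$. Azuma's inequality and Borel–Cantelli then give an alarm in every late round, again a contradiction. $\square$

**Proposition 7.** *Almost surely, every sufficiently late round has a winner, and its regime satisfies $J\le J^*$ and $g\ge\min\{\alpha,g_0\}$.*

*Proof.* There are finitely many admissible regimes, so some $\mu^*$ attains $J^*$. Since $J^*\le J_0$, we have $z(\mu^*)\le z_0/\alpha<\theta/2$.

Choose $\varepsilon>0$ such that no light regime has cost in $(J^*,J^*+3\varepsilon]$. Let $v_k$ be the least multiple of $1/k$ that is at least $J^*+\varepsilon$. Consider the $3^k$ trials of the policy of $\mu^*$ at the value $v_k$. By Propositions 5(b) and 6(c), the probability that all are carried out, and none both starts in $\mathbb G_{\mu^*}$ and passes the screening, is at most
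$$(1-\gamma2^{-k})^{3^k}\le\exp\bigl(-\gamma(3/2)^k\bigr).$$
This is summable.

A trial that starts in $\mathbb G_{\mu^*}$ settles in $\mu^*$. If it passes the screening in a late round, it reports, because the alarms have ceased. By Proposition 6(b), it then meets the winning condition.

Thus every late round has a winner with $\hat J\le v_k\le J^*+2\varepsilon$. Its regime is light and has $J\le J^*+3\varepsilon$, hence $J\le J^*$. If its policy is $\pi_0$, the regime is $\mu_0$. Otherwise $\hat g\ge\alpha$, which forces $g\ge\alpha$ in late rounds because there are finitely many light regimes. $\square$

*Conclusion of the proof of Theorem 1.* Round $k$ contains at most $(N+1)k^23^k$ trials, so $u\le4^k$ throughout round $k$ when $k$ is large.

*Exploitation laps.* The first visit to $C^i$ after a win is a stopping time. Apply (4) there at all scales $2^j\in[L_{k-1},2^\kappa L_k]$. By (2), each scale is used by at most two late rounds, so Borel–Cantelli applies. By Proposition 6(b), the weight between the win and this visit is at most $2^u\le\Lambda_k=o(L_{k-1})$. Measured from the start of the $k$-th exploitation lap, we therefore have almost surely
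$$\Delta_\mu(t)=o(t+L_{k-1})\quad\text{as }k\to\infty,\text{ uniformly in }t\le2^\kappa L_k.\tag{7}$$
By $(\ast)$, all late exploitation laps succeed. In particular, the $k$-th lasts at least $L_k$ steps and ends in $\mathbb G$.

*Overhead.* Consider the final values of $\theta$ and $n$. A lap of size $n$ lasts at most $\theta n+1$ steps. By (A1), its weight, together with that of any reset immediately following it, has bounded conditional mean. All other resets in late rounds start in $\mathbb G$ and have conditional mean weight at most $2K$. Round $k$ has $O(k^33^k)$ such laps and resets, and its calibration has mean weight at most $K2^k$. By Markov's inequality and Borel–Cantelli, their total weight is eventually at most $4^k$.

Late probing laps succeed, so those of round $k$ weigh at most $4\theta2^{4^k}$ in total. Each early round has finite weight. Hence, for large $k$, all steps outside exploitation laps in rounds $1,\dots,k$ have total weight at most $\Lambda_k$.

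*The claims.* Let $T$ lie in a late round $k$, so that $T\ge L_{k-1}$. The overhead and the finitely many early exploitation laps weigh at most $2\Lambda_k$. By (2), this is at most $b(T)$ and is $o(T)$. With Proposition 7, this proves (C3).

The errors (7) of the exploitation laps up to time $T$, including an unfinished one, sum to $o(T)$, because $\sum_{j<k}L_j=O(L_{k-1})$. Proposition 7 now gives (C1) and (C2). $\blacksquare$

The benchmark has the following pathwise meaning.

**Corollary 1.** *Under (A1) and (A2), run any $\pi_i$ alone from any state. Almost surely on the event that its lower limiting occupancy exceeds $\alpha$, its average cost converges to a limit that is at least $J^*$.*

*If also $c\ge c_{\rm out}>J_0/(1-\alpha)$ outside $\mathbb G$, then its upper limiting average cost is almost surely at least $J^*$, with no condition on occupancy.*

*Proof.* By Proposition 2(c) and Fatou's lemma, visits to $\mathbb G_\infty$ almost surely have lower frequency zero. A trajectory with lower occupancy above $\alpha$ therefore settles in a regime. By Proposition 2(b), that regime is admissible and determines the average cost. Under the additional hypothesis, any other trajectory has upper average cost at least $(1-\alpha)c_{\rm out}>J_0\ge J^*$. $\blacksquare$

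## IV. ENVIRONMENTS

### A. Environments Covered by Theorem 1

As in [1], suppose that $\mathbb G$ is bounded and that one step takes bounded sets into bounded sets. Then (A1) holds whenever $c$ and $W$ are bounded on bounded sets of states.

Condition (A2) does not involve the base policies. It holds in each of the following cases:

- The state space is countable, as in queueing networks, and $\mathbb G$ is a finite set of states charged by $\mu_0$.
- The state space is $\mathbb R^d$, the transition densities are uniformly bounded, and $\mu_0$ has a density bounded away from zero on $\mathbb G$. The noise may have bounded support.
- The dynamics are $S_{t+1}=\Phi(S_t,A_t)+\xi_t$, with measurable $\Phi$ and i.i.d. nondegenerate Gaussian noise, $\mathbb G$ is a compact neighborhood of the origin, and the fallback has an invariant law. This is a special case of the previous one.

### B. Ladder Environments

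Fix integers $d_j\ge j+1$ for $j\ge1$. The deterministic environment $\mathcal M(d)$ starts at the goal state $o$. It has rungs $1,2,\dots$ and corridor states $(j,m)$, and two actions.

- *Climb* costs $0$. It moves from $o$ to rung $1$, and from rung $j$ to rung $j+1$.
- *Quit* costs $1$. It keeps the state at $o$, and moves from rung $j$ to $(j,1)$.
- At $(j,m)$, either action costs $m$. It leads to $(j,m+1)$ if $m<d_j$, and to $o$ otherwise.

The environment $\mathcal M(d,\ell)$ differs by a *shortcut*: climbing from any rung $j\ge\ell$ leads to $o$.

The fallback always quits, so $g_0=J_0=1$. All these environments satisfy (A1) and (A2), for any base policies.

## V. IMPOSSIBILITY RESULTS

In this section a controller is any randomized, history-dependent rule for choosing actions.

**Theorem 2.** *No single controller satisfies (C1) and (C2) on all environments if any one of the following changes is made to Theorem 1:*

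- **(N1)** *The benchmark includes every regime of positive occupancy.*
- **(N2)** *The list of base policies is countably infinite.*
- **(N3)** *The inequality in (A2) is dropped.*
- **(N4)** *The controller is not told which of the $N+1\ge2$ policies is the fallback.*

*In case (N4), no controller can even guarantee to reach $\mathbb G$ with a probability exceeding $1/(N+1)$ by a fixed margin.*

*Proof.* For (N1)–(N3), we first arrange that $J^*<1$ in every $\mathcal M(d,\ell)$.

- For (N1), let the base policy always climb. It has a regime with $g=1/(\ell+1)$ and $J=0$.
- For (N2), let $\pi_\ell$ always climb on the rungs. At $o$, let it climb with a probability $\varepsilon_\ell>0$ such that $1/(1+\ell\varepsilon_\ell)>\alpha$. Its regime in $\mathcal M(d,\ell)$ is admissible and has $J<1$.
- For (N3), let the base policy always climb. Add a second goal state $o'$, where climbing stays put at no cost and quitting leads to $o$ at cost $1$. Redirect the shortcut to $o'$. The base policy then has a regime with $g=1$ and $J=0$.

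Suppose a controller satisfies (C1) and (C2) on all these environments. By (C1), it visits $\mathbb G$ infinitely often. As long as it has not used the shortcut, its accumulated cost at each visit to $o$ is at least the elapsed time, because $d_j(d_j+1)/2\ge d_j+j$. By (C2), it must therefore reach rung $\ell$ almost surely in $\mathcal M(d,\ell)$.

Until then, $\mathcal M(d,\ell)$ and $\mathcal M(d)$ are indistinguishable. So in every $\mathcal M(d)$ the controller almost surely reaches every rung. Since it keeps returning to $o$, it enters infinitely many different corridors.

We now construct $d$ in stages $r=1,2,\dots$, starting with $T_0=0$. Suppose $d_j$ is fixed for $j\le T_{r-1}$. The time of the first entry into a corridor with index above $T_{r-1}$ is almost surely finite, and its law does not depend on the remaining $d_j$. Choose $T_r>T_{r-1}$ so that this entry occurs by time $T_r$ with probability at least $1-2^{-r}$. On that event, the index of the corridor is at most $T_r$. Set
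$$d_j:=(r+1)T_r\qquad\text{for }T_{r-1}<j\le T_r.$$

By Borel–Cantelli, in the resulting environment the controller enters a corridor of length $(r+1)T_r$ by time $T_r$, for all large $r$. At the ends of these corridors, its occupancy tends to $0$ and its average cost tends to infinity. This contradicts both (C1) and (C2).

For (N4), let the actions be $0,\dots,N$, let $\pi_i$ always play $i$, and let all costs be zero. The states are the finite words of actions, together with an absorbing goal. The system starts at the empty word, and each action is appended to the current word.

In the environment $(i,d)$, the state moves to the goal once the final maximal block of equal letters consists of $i$'s, starts at some position $j$, and has length at least $d_j$. With $\pi_i$ as the fallback, (A1) and (A2) hold.

If the move to the goal is suppressed, the controller generates an infinite random word. For some $i$, this word is eventually equal to $i$ with probability at most $1/(N+1)$. Given $\delta>0$, choose $d_j$ so that the probability of a finite maximal block of $i$'s starting at $j$ with length at least $d_j$ is at most $\delta2^{-j}$. In the environment $(i,d)$, the controller then reaches the goal with probability at most $1/(N+1)+\delta$. $\blacksquare$

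In the shortcut environments used for (N3), both policies reach $\mathbb G$ from every state and remain there. Yet a controller that remains in $\mathbb G$ eventually and matches the base policy in all of them must climb every rung of $\mathcal M(d)$. Thus, without a condition such as (A2), no wrapper can both inherit the convergence guarantee of [1] and keep the long-run reward of every base policy that shares this guarantee.
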